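# A Sharp Pathwise Bound for LSPE(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the iterates of LSPE(λ) can become on a finite Markov chain. With $M$ features and nonincreasing stepsizes $a(n)$, they are $O(a(n)^{-(M-1)/2})$ uniformly over trajectories, and the exponent cannot be lowered. For $M\ge3$ and a discount factor near one, the usual vanishing stepsizes allow such polynomial growth for every choice of features except signed state aggregation. As a consequence, the threshold stepsize for exponential concentration is of order $(\log n)/n$. For the stepsize $c/n$ the worst-case tail is a stretched exponential, whose exponent we find.

## 1. Introduction

LSPE(λ) evaluates a fixed policy by moving a weight vector $r_n\in\mathbb R^M$, with stepsize $a(n)$, towards a least squares fit to all the data seen so far. It converges almost surely both with decreasing stepsizes [12] and with stepsize one [2, 18]. Chandak, Borkar and Dolhare [4] proved a high probability bound on its error for all $n\ge n_0$. Their bound contains the random quantity $\|r_{n_0}\|$, which they propose to control by the Gronwall inequality. This article asks how large that quantity can really be, and whether it affects the decay of the failure probability. It turns out that small steps are the unsafe ones. With a constant stepsize the iterates obey a deterministic bound. With a vanishing stepsize they can reach a power of $1/a(n)$, and these excursions can dominate the tail of the error.

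The closest results on tails concern stochastic approximation with multiplicative noise. Chen, Maguluri and Zubeldia [5] combine a worst-case bound on the iterates with a concentration argument, a plan we also follow in Section 4. They obtain Weibull tails for the stepsize $c/n$, which get heavier as $c$ grows. They also show that Weibull tails are in general impossible for the stepsize $n^{-\mu}$, $\mu<1$. See [1] for Markov noise, [7] for constant stepsizes, and [3] for the role of deterministic bounds in the analysis of TD(0). These works do not cover LSPE(λ), whose gain matrix depends on the whole past, and we find the opposite dependence on the stepsize. Finite sample bounds for the related LSTD estimator, which has no stepsize, appear in [10, 14]. We know of no earlier determination of the pathwise growth or the tail exponent of LSPE(λ).

Several ingredients are borrowed. The upper bound uses the boundedness of weighted least squares solutions [13, 15], a contraction property along the sample path as in [10], and the frozen-time Lyapunov equation for slowly varying systems [6]. We combine them in a Lyapunov function built from an adjugate matrix, a relative of the determinant potential of [9]. The lower bounds exploit the instability caused by switching between stable systems [11], and one of them adapts the two-state divergence example of [16]. That aggregation is benign for fitted value iteration goes back to [8, 16].

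Section 2 describes the algorithm and states three theorems. Section 3 proves the two pathwise theorems from lemmas collected in Subsection 3.1. Section 4 derives the tail estimates, and Section 5 lists what remains open. Appendix A contains standard facts, and Appendix B proves the lemmas.

## 2. Background and Main Results

Let $\{X_n\}$ be an irreducible Markov chain on a set $S$ of $s$ states, with transition matrix $P$. Let $D$ be the diagonal matrix of its stationary probabilities. Fix a cost $k:S\to\mathbb R$ and an $s\times M$ feature matrix $\Phi$ of rank $M$, with rows $\varphi(i)^T$. Let $0<\alpha<1$, $0\le\lambda<1$ and $\varrho>0$, and write
$$\varphi_n=\varphi(X_n),\qquad \nu=\alpha\lambda,\qquad \beta=\frac{\alpha-\nu}{1-\nu}\in(0,1).$$
For stepsizes $a(n)\in(0,1]$, the algorithm, in the form used in [4], is
$$r_{n+1}=r_n+a(n)B_n^{-1}(A_nr_n+b_n),$$
where $z_m=\sum_{t=0}^m\nu^{m-t}\varphi_t$ and
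$$B_n=\frac{\varrho I+\sum_{m=0}^n\varphi_m\varphi_m^T}{n+1},\qquad A_n=\frac{\sum_{m=0}^nz_m(\alpha\varphi_{m+1}-\varphi_m)^T}{n+1},\qquad b_n=\frac{\sum_{m=0}^nz_mk(X_m)}{n+1}.$$
These averages converge to
$$B=\Phi^TD\Phi,\qquad A=\Phi^TD(\alpha P-I)(I-\nu P)^{-1}\Phi,\qquad b=\Phi^TD(I-\nu P)^{-1}k,$$
and the target is $r^*=-A^{-1}b$.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_Q=(x^TQx)^{1/2}$, with the same symbols for the induced matrix norms. We have $B+A=(\alpha-\nu)\Phi^TDP(I-\nu P)^{-1}\Phi$ and $\|P\|_D\le1$. This gives the well-known bound [2, 17]
$$\|I+B^{-1}A\|_B\le\beta. \tag{2.1}$$

Our objects of study are
$$R_n=\max\{\|r_n\|:\ \|r_0\|\le1,\ X_0,\dots,X_n\in S\},$$
$$\mathcal P_n(\epsilon)=\sup_{\|r_0\|\le1,\ X_0\in S}\ \mathbb P\Big(\sup_{m\ge n}\|r_m-r^*\|>\epsilon\Big).$$
The maximum defining $R_n$ is over all sequences of states, which we call trajectories. When all entries of $P$ are positive, $R_n$ is the best deterministic bound on the $n$th iterate.

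Call the stepsize *regular* if $a(n)\downarrow0$ and $(n+1)a(n)$ is nondecreasing. Examples are $\min\{1,c(n+1)^{-\mu}\}$ for $0<\mu\le1$, and $\log(n+e)/(n+1)$.

Call $\Phi$ a *signed aggregation* if there is an invertible matrix $Y$ such that every $\varphi(i)$ is zero or, up to sign, a column of $Y$. Lookup tables and ordinary state aggregation are of this kind.

**Theorem 1.**

*(a) There is a constant $K$, depending only on $\Phi,k,\alpha,\lambda,\varrho$, such that for every stepsize sequence and every $n$,*
$$R_n\le K\Big(\min_{m\le n}a(m)\Big)^{-(M-1)/2}.$$

*(b) Let $M\ge2$, $\alpha$, $\lambda$, a regular stepsize and $\delta>0$ be given. There is a feature matrix with $2M+1$ rows such that, for every $k$ and $\varrho$,*
$$R_n\ge a(n)^{-(M-1)/2+\delta}\qquad\text{for all large }n.$$

Polynomial growth is not confined to specially designed features.

**Theorem 2.**

*(a) If $\Phi$ is a signed aggregation, then $\sup_nR_n<\infty$ for every stepsize sequence.*

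*(b) Suppose that $\Phi$ is not a signed aggregation, and that either $M\ge3$, or $M=2$ and some $\varphi(i)$ is zero. There is $\beta_0<1$, depending only on $\Phi$, with the following property. If $\beta\ge\beta_0$ and the stepsize is regular, then for some $\chi>0$ we have $R_n\ge a(n)^{-\chi}$ for all large $n$.*

For fixed $\lambda$, the condition $\beta\ge\beta_0$ says that $\alpha$ is close enough to one. In the last theorem, $K$ may depend on $\epsilon$, the problem and the stepsize.

**Theorem 3.**

*(a) If $\liminf_n na(n)/\log n>0$, then $\mathcal P_n(\epsilon)\le Ke^{-n/K}$ for every $\epsilon>0$. The same holds for every regular stepsize if $\Phi$ is a signed aggregation.*

*(b) Let $\Phi$ and $\beta\ge\beta_0$ be as in Theorem 2(b), and let all entries of $P$ be positive. If the stepsize is regular and $\liminf_n na(n)/\log n=0$, then*
$$\limsup_n\ n^{-1}\log\mathcal P_n(\epsilon)=0\qquad\text{for every }\epsilon>0.$$

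*(c) Let $a(n)=\min\{1,c/(n+1)\}$ with $c>0$, and put*
$$\kappa=\frac{2c(1-\beta)}{2c(1-\beta)+M-1}.$$
*Then $\mathcal P_n(\epsilon)\le K\exp(-n^\kappa/K)$ for every $\epsilon>0$. Conversely, if $M\ge2$ and $\kappa'>\kappa$, there are $\Phi$ and $P$ on $2M+1$ states such that, for every $k,\varrho,\epsilon$, we have $\mathcal P_n(\epsilon)\ge\exp(-n^{\kappa'})$ for all large $n$.*

Three observations help to place these results.

1. For $M\ge2$ there is no bound on $B_n^{-1}$ that is uniform over trajectories, since a constant trajectory has $\|B_n^{-1}\|=(n+1)/\varrho$. The product $B_n^{-1}A_n$ is nevertheless bounded (Lemma 4). With this, the Gronwall inequality gives $R_n\le\exp(Kn^{1-\mu})$ for stepsizes of order $n^{-\mu}$, $\mu<1$. Theorem 1 gives $Kn^{\mu(M-1)/2}$.

2. For the stepsize $c/n$ and large $\varrho$, a remark in [4] gives $\|r_n\|=O(n^c)$. By Theorem 1(b), this estimate is not in general uniform over trajectories when $c<(M-1)/2$.

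3. By Theorem 3(c), with the stepsize $c/n$, a fixed accuracy is reached with confidence $1-\eta$ after $O((\log(1/\eta))^{1/\kappa})$ samples. This power of the logarithm is the least that works for all problems. For $c=1/(1-\beta)$ it equals $(M+1)/2$. The stepsize $(\log n)/n$ reduces it to one.

## 3. Proof of the Main Results

We prove Theorems 1 and 2 here. The lemmas refer to notation introduced along the way, so they are stated afterwards. The letter $K$ denotes a positive constant that may change from line to line and never depends on time or on the trajectory. In the proofs of Theorems 1(a) and 2(a), it does not depend on the stepsizes either.

**Proof of Theorem 1(a).** Put
$$\Gamma_n=\sum_{m=0}^n\varphi_m\varphi_m^T,\qquad G_n=\varrho I+\Gamma_n,\qquad C_n=(\alpha-\nu)\sum_{m=1}^nz_{m-1}\varphi_m^T.$$
Since $z_m=\varphi_m+\nu z_{m-1}$,
$$(n+1)A_n=-\Gamma_n+C_n+\alpha z_n\varphi_{n+1}^T. \tag{3.1}$$
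Let $\Pi_n$ be the orthogonal projection onto the range of $\Gamma_n$. These ranges increase with $n$, and $r_{n+1}-r_n$ lies in the $n$th one. Hence $x_n=r_n-r_0$ satisfies $\Pi_nx_n=x_n$, and
$$x_{n+1}=(1-a(n))x_n+a(n)\big(N_nx_n+E_nx_n+f_n\big),\qquad x_0=0, \tag{3.2}$$
where
$$N_n=G_n^{-1}(\varrho\Pi_n+C_n),\qquad E_n=\alpha G_n^{-1}z_n\varphi_{n+1}^T,\qquad f_n=B_n^{-1}(A_nr_0+b_n).$$
By Lemma 4, $\|f_n\|\le K$, and $J_n=\sum_{j\ge0}N_n^j(N_n^T)^j$ is a bounded solution of $J_n-N_nJ_nN_n^T=I$.

Let $w_n$ be the number of $m\le n$ with $X_m=X_n$, and put
$$\ell_n=w_{n+1}^{-1/2}+\sum_{t=0}^n\nu^{n-t}w_t^{-1/2}.$$
This quantity is small unless a rarely seen state is visited near time $n$.

Fix a terminal time $\bar n$ and let $h=\min_{m\le\bar n}a(m)$. Define
$$W_n=G_n^{-1}+hJ_n,\qquad Q_n=\operatorname{adj}W_n=(\det W_n)W_n^{-1}.$$
We have $hI\preceq W_n\preceq KI$. Each eigenvalue of $Q_n$ is a product of $M-1$ eigenvalues of $W_n$, so
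$$h^{M-1}I\preceq Q_n\preceq KI. \tag{3.3}$$
It therefore suffices to prove that $\|x_{\bar n}\|_{Q_{\bar n}}\le K$.

First consider one step in a fixed norm. By Lemma 4(b) and (c), $N_nW_nN_n^T\preceq\theta^2W_n$, which is equivalent to $\|N_n\|_{W_n^{-1}}\le\theta$. Since $K^{-1}I\preceq W_n^{-1}\preceq G_n$, Lemma 5(a) gives $\|E_n\|_{W_n^{-1}}\le K\ell_n$. As $Q_n$ is a multiple of $W_n^{-1}$,
$$\|N_n+E_n\|_{Q_n}\le\theta+K\ell_n. \tag{3.4}$$

Next consider the change of norm. Both $\|x\|^2_{G_n^{-1}}$ and $h\|x\|^2$ are at most $x^TW_nx$. Using $G_{n+1}^{-1}\preceq G_n^{-1}$ and Lemma 5(b), we get
$$x^TW_{n+1}x\le x^TW_nx+Kh\ell_n\|x\|_{G_n^{-1}}\|x\|\le(1+K\sqrt h\,\ell_n)\,x^TW_nx.$$
The adjugate is monotone by Lemma 12(a), and it is homogeneous of degree $M-1$. Thus
$$Q_{n+1}\preceq(1+K\sqrt h\,\ell_n)^{M-1}Q_n. \tag{3.5}$$

Let $\gamma=(1-\theta)/3$. From (3.2)–(3.5), for a constant $K_1$,
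$$\|x_{n+1}\|_{Q_{n+1}}\le\exp\Big(K_1\sqrt h\,\ell_n+K_1a(n)\ell_n-3\gamma a(n)\Big)\|x_n\|_{Q_n}+Ka(n).$$
For $n<\bar n$ we have $h\le a(n)\le1$. The exponent is therefore at most $-\gamma a(n)+\xi_n$, where
$$\xi_n=K_1\sqrt h\Big(\ell_n-\frac{\gamma\sqrt h}{K_1}\Big)^++K_1\Big(\ell_n-\frac{\gamma}{K_1}\Big)^+.$$
By Lemma 5(c), $\sum_n\xi_n\le K$. This constant does not depend on $h$, because the factors $\sqrt h$ cancel. Iterating,
$$\|x_{\bar n}\|_{Q_{\bar n}}\le K\sum_{m<\bar n}a(m)\exp\Big(-\gamma\sum_{j=m+1}^{\bar n-1}a(j)\Big)\le\frac{Ke^\gamma}{\gamma}.\qquad\blacksquare$$

**Proof of Theorem 1(b).** We begin with a construction shared by all the lower bounds. Define $\Psi_0=I$ and $\Psi_{m+1}=(I+a(m)B_m^{-1}A_m)\Psi_m$. The iterates started at $v$ and at $-v$ differ by $2\Psi_nv$. Hence, for every unit vector $v$, every trajectory and every initial state,
$$R_n\ge\|\Psi_nv\|,\qquad \mathcal P_n(\epsilon)\ge\tfrac12\,\mathbb P(\|\Psi_nv\|>\epsilon). \tag{3.6}$$

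Take parameters $\tau\ge1$, an integer $L\ge\max\{4,e^{\tau/a(0)}\}$, and $0<\zeta\le\min\{a(0),1/(2M+6)\}$. For large $n$, let $q$ be the largest integer with $a(n)L^{q+1}\le\zeta$. Then
$$L^q\ge\frac{\zeta}{L^2a(n)}. \tag{3.7}$$
Lemma 6 provides times $n_0<\dots<n_q=n$. On each *phase* $I_p=[n_{p-1},n_p)$, the stepsizes are at most $\zeta L^{-p}$ and their sum is within $\zeta$ of $\tau$.

Choose a resting state $o$ and, for each $p$, a word of at most $(M+1)L^p$ states. Set $X_m=o$ for all $m\le n$, except that the $p$th word is played from the second time of $I_p$ onwards. The word and the time before it account for a total stepsize of at most $(M+2)\zeta$, so the word fits into $I_p$. If $I_p'$ denotes the part of $I_p$ after the word, then
$$\sum_{m\in I_p\setminus I_p'}a(m)\le(M+2)\zeta,\qquad\sum_{m\in I_p'}a(m)\ge\frac12. \tag{3.8}$$

Now take $\tau=1$ and $\eta=L^{-(M-1)/2}$, and assume without loss that $\delta<1/2$. The states are $o,u_1,\dots,u_M,u_1',\dots,u_M'$, with
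$$\varphi(o)=0,\qquad\varphi(u_j)=e_j,\qquad\varphi(u_j')=\eta e_j.$$
Indices of states and coordinates are read modulo $M$. The $p$th word is the pair $u'_{p+1}u_p$ repeated $L^p$ times.

On every trajectory $G_m$ is diagonal. So by (3.1) the matrix
$$\widetilde N_m=I+B_m^{-1}A_m=G_m^{-1}(\varrho I+C_m+\alpha z_m\varphi_{m+1}^T)$$
has nonnegative entries.

Let $p_0$ be a positive multiple of $M$ with $L^{p_0+1-M}\ge\varrho$. Take $p\ge p_0$ and $m\in I_p'$. By time $m$, the state $u_{p+1}$ has occurred in the words $p+1-M,\ p+1-2M,\dots$, and $u'_{p+1}$ in the words $p,\ p-M,\dots$. Therefore
$$(G_m)_{p+1,p+1}\le\varrho+2L^{p+1-M}+2\eta^2L^p\le5\eta^2L^p,\qquad (C_m)_{p+1,p}\ge(\alpha-\nu)\eta L^p.$$
It follows that $(\widetilde N_m)_{p+1,p}\ge(\alpha-\nu)/(5\eta)$.

We have $\Psi_{n_0}=I$ and, entrywise,
$$I+a(m)B_m^{-1}A_m\ge(1-a(m))\big(I+a(m)\widetilde N_m\big).$$
Over any phase, the product of the factors $1-a(m)$ is at least $e^{-4}$, and the product of the matrices $I+a(m)\widetilde N_m$ is entrywise at least $I$. For $p\ge p_0$, the $(p+1,p)$ entry of the latter product is at least $(\alpha-\nu)/(10\eta)$, by (3.8). With $v=e_M$ we obtain
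$$\|\Psi_nv\|\ge e^{-4q}\Big(\frac{\alpha-\nu}{10}L^{(M-1)/2}\Big)^{q-p_0+1}.$$
Choose $L$ so large that $e^{-4}(\alpha-\nu)/10\ge L^{-\delta/2}$. This choice does not involve $k$ or $\varrho$. By (3.7), for all large $n$,
$$\|\Psi_nv\|\ge a(n)^{-(M-1)/2+\delta}. \tag{3.9}$$
The claim follows from (3.6). ∎

**Proof of Theorem 2(a).** On each interval given by Lemma 9, the recursion (3.2) implies $|x_{n+1}|\le(1-\gamma a(n))|x_n|+Ka(n)$. So $1+\|x_n\|$ grows by at most a constant factor within the interval. By Lemma 4(a), the same is true at each exceptional time. The numbers of intervals and of exceptional times are bounded, which proves the claim. ∎

**Proof of Theorem 2(b).** Take the states $i_1,\dots,i_M,o,u_j,u_j'$ and the vectors $d_j,g_j$ from Lemma 7. For $j=1,2$ put
$$\omega=\frac{\beta}{1+\nu},\qquad\sigma_j=(d_j^T\varphi(u_j))^2+(d_j^T\varphi(u_j'))^2>0,$$
$$F_j=-(1-\beta)I-\omega\,\frac{g_j^Td_j}{\sigma_j}\,d_jg_j^T,\qquad\Theta_j=I-\frac{d_jg_j^T}{g_j^Td_j}.$$
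We first show that alternating between the flows of $F_1$ and $F_2$ is unstable.

The projections $\Theta_1,\Theta_2$ preserve the plane $\mathcal E=\operatorname{span}(d_1,d_2)$ and act as the identity on $\mathbb R^M/\mathcal E$. On $\mathcal E$, the product $\Theta_2\Theta_1$ has determinant zero and trace
$$\frac{(g_1^Td_2)(g_2^Td_1)}{(g_1^Td_1)(g_2^Td_2)}.$$
By Lemma 7 this number has modulus greater than one. It is thus a simple eigenvalue of $\Theta_2\Theta_1$, and all other eigenvalues are $0$ or $1$.

Since $I-\Theta_j$ is idempotent,
$$e^{\tau F_j}=e^{-(1-\beta)\tau}\Big(\Theta_j+e^{-\omega\tau(g_j^Td_j)^2/\sigma_j}(I-\Theta_j)\Big).$$
For $\beta\ge1/2$ we have $\omega\ge1/4$. Choose $\tau$ large and then $\beta_0$ close to one, both depending only on $\Phi$. For $\beta\ge\beta_0$, the matrix $\Xi=e^{\tau F_2}e^{\tau F_1}$ is then so close to $\Theta_2\Theta_1$ that it has a simple, real, strictly dominant eigenvalue of modulus greater than one. A corresponding unit eigenvector $v$ lies in $\mathcal E$, because $\Xi-e^{-2(1-\beta)\tau}I$ maps into $\mathcal E$. In particular, $\varphi(o)^Tv=0$.

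Now use the construction in the proof of Theorem 1(b), with this $\tau$ and with $L$ a perfect square. Let $j\in\{1,2\}$ have the parity of $p$. The $p$th word is the pair $u_ju_j'$ repeated $L^{p-1/2}$ times, followed by a run of $L^p$ copies of $i_l$ for each $l\ne j$.

For $m<n_0$ we have $A_mv=0$, so $\Psi_{n_0}v=v$. By Lemma 4(a), Lemma 8 and (3.8),
$$\sum_{m\in I_p}a(m)\|B_m^{-1}A_m-F_j\|\le K(\zeta+L^{-1/2}),\qquad\sum_{m\in I_p}a(m)^2\le K\zeta,$$
where $K$ does not depend on $L$ or $\zeta$. Compare each factor $I+a(m)B_m^{-1}A_m$ with $e^{a(m)F_j}$ and telescope. The product over $I_p$ then differs from $e^{\tau F_j}$ by at most $K(\zeta+L^{-1/2})$.

For $L$ large and $\zeta$ small, Lemma 12(c) therefore applies to the products over successive pairs of phases. If $q$ is odd, the last phase contributes a matrix with bounded inverse. Thus $\|\Psi_nv\|\ge\rho^{q/2}/K$ for some $\rho>1$. By (3.7), for $0<\chi<\log\rho/(2\log L)$ and all large $n$,
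$$\|\Psi_nv\|\ge a(n)^{-\chi}. \tag{3.10}$$
Again (3.6) completes the proof. ∎

### 3.1. Lemmata

The following lemmas are proved in Appendix B. The first two hold on every trajectory, with constants depending only on $\Phi,k,\alpha,\lambda,\varrho$.

**Lemma 4.** *There are $K$ and $\theta<1$ such that for all $n$:*

*(a) $B_n^{-1}A_n$, $B_n^{-1}b_n$, $N_n$ and $E_n$ have norm at most $K$.*

*(b) $|x^T(\varrho\Pi_n+C_n)y|\le\theta\|x\|_{G_n}\|y\|_{G_n}$ for all $x,y$. Equivalently, $N_nG_n^{-1}N_n^T\preceq\theta^2G_n^{-1}$.*

*(c) $I\preceq J_n\preceq KI$ and $N_nJ_nN_n^T\preceq\theta^2J_n$.*

**Lemma 5.** *For all $n$, $x$ and $\eta>0$:*

*(a) $\|G_n^{1/2}E_n\|\le K\ell_n$.*

*(b) $|x^T(J_{n+1}-J_n)x|\le K\ell_n\|x\|_{G_n^{-1}}\|x\|$.*

*(c) $\sum_{m\ge0}(\ell_m-\eta)^+\le K/\eta$.*

The next three serve the lower bounds.

**Lemma 6.** *Let the stepsize be regular, and let $\tau,L,\zeta,n,q$ be as in the construction above. There are integers $1\le n_0<\dots<n_q=n$ such that, for $I_p=[n_{p-1},n_p)$,*
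$$\max_{m\in I_p}a(m)\le\zeta L^{-p},\qquad\Big|\sum_{m\in I_p}a(m)-\tau\Big|<\zeta.$$

**Lemma 7.** *Let $\Phi$ be as in Theorem 2(b). There are states $i_1,\dots,i_M$ whose feature vectors form a basis, with dual basis $d_1,\dots,d_M$, and states $o,u_1,u_1',u_2,u_2'$, not necessarily distinct, such that $d_1^T\varphi(o)=d_2^T\varphi(o)=0$ and the vectors $g_j=\varphi(u_j)-\varphi(u_j')$ satisfy*
$$|(g_1^Td_2)(g_2^Td_1)|>|(g_1^Td_1)(g_2^Td_2)|>0.$$

**Lemma 8.** *Consider the trajectory in the proof of Theorem 2(b). There is $K$, independent of $L,\zeta,n,p$, such that $\|B_m^{-1}A_m-F_j\|\le KL^{-1/2}$ whenever $L\ge K$ and $m\in I_p'$.*

The last two concern aggregation and typical trajectories, respectively.

**Lemma 9.** *Let $\Phi$ be a signed aggregation. There are $K$ and $\gamma>0$ such that, on every trajectory, the time axis splits into at most $K$ exceptional times and at most $K$ intervals. Each interval carries a norm $|\cdot|$ with $K^{-1}\|x\|\le|x|\le K\|x\|$ and*
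$$|(N_n+E_n)x|\le(1-\gamma)|x|$$
*for all $x$ and all $n$ in that interval.*

**Lemma 10.** *There is $K$ such that, for every initial state, $m\ge1$ and $0<\delta\le1$, with probability at least $1-Ke^{-m\delta^2/K}$,*
$$\|B_n^{-1}A_n-B^{-1}A\|_B+\|B_n^{-1}(A_nr^*+b_n)\|_B\le\delta(m/n)^{1/4}\qquad\text{for all }n\ge m.$$

## 4. Concentration

We first obtain a bound of the kind studied in [4] whose right-hand side is deterministic. Theorem 1(a) bounds the quantity $R_m$ in it.

**Corollary 1.** *Let $\|r_0\|\le1$, $m\ge1$ and $0<\delta\le(1-\beta)/2$. With probability at least $1-Ke^{-m\delta^2/K}$, for all $n\ge m$,*
$$\|r_n-r^*\|\le K(1+R_m)\exp\Big(-\sum_{j=m}^{n-1}\big(1-\beta-\delta(m/j)^{1/4}\big)a(j)\Big)+K\delta. \tag{4.1}$$

*Proof.* On the event of Lemma 10, (2.1) gives, for $j\ge m$,
$$\|r_{j+1}-r^*\|_B\le\Big(1-\big(1-\beta-\delta(m/j)^{1/4}\big)a(j)\Big)\|r_j-r^*\|_B+\delta a(j).$$
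Iterate from time $m$. The terms $\delta a(j)$ contribute at most $2\delta/(1-\beta)$ in total. ∎

**Proof of Theorem 3.** For the upper bounds, fix $\delta$ so that the last term of (4.1) is at most $\epsilon/2$. The first term is nonincreasing in $n$. If it is at most $\epsilon/2$ at time $n$, then $\mathcal P_n(\epsilon)\le Ke^{-m/K}$.

(a) Take $m=\lceil\eta n\rceil$ with $\eta>0$ small. Suppose that $a(j)\ge c_0(\log j)/j$ for large $j$, with $c_0>0$. Then Theorem 1(a) gives $R_m\le Kn^{(M-1)/2}$, and for large $n$,
$$\sum_{j=m}^{n-1}a(j)\ge\frac{c_0}{2}\log(1/\eta)\log n.$$
For small $\eta$, the first term of (4.1) therefore tends to zero.

For a signed aggregation, $R_m\le K$. Regularity gives $a(j)\ge a(0)/(j+1)$, so the first term is at most $K(2\eta)^{a(0)(1-\beta)/2}$ for large $n$. This is below $\epsilon/2$ when $\eta$ is small.

(b) Fix $\eta\in(0,1)$ and put $m=\lceil\eta n\rceil$. Let $n\to\infty$ along a subsequence on which $na(n)=o(\log n)$. Regularity gives $a(j)\le2a(n)/\eta$ for $m\le j\le n$. Hence $\sum_{j=m}^{n-1}a(j)=o(\log n)$, and eventually $a(m)\le n^{-1/2}$.

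Let $p_{\min}$ be the least entry of $P$. Started at $o$, the chain follows the trajectory giving (3.10) at time $m$ with probability at least $p_{\min}^m$. Whatever happens afterwards, Lemma 4(a) gives $\|\Psi_{j+1}v\|\ge(1-Ka(j))\|\Psi_jv\|$. So $\|\Psi_nv\|\ge n^{\chi/2-o(1)}$ on this event. By (3.6),
$$\limsup_n\ n^{-1}\log\mathcal P_n(\epsilon)\ge\eta\log p_{\min}.$$
Now let $\eta\downarrow0$.

(c) Here $\sum_{j\ge m}(m/j)^{1/4}a(j)\le K$. By Theorem 1(a), the first term of (4.1) is at most
$$Km^{(M-1)/2}(m/n)^{c(1-\beta)}.$$
For $m=\lfloor\eta n^\kappa\rfloor$ with $\eta$ small, this is at most $\epsilon/2$. That proves the upper bound.

For the lower bound, fix $\kappa<\kappa_1<\min\{\kappa',1\}$. By the definition of $\kappa$, there is $\delta\in(0,\beta/2)$ with
$$\kappa_1\Big(\frac{M-1}{2}-\delta\Big)>(1-\kappa_1)\,c\,(1-\beta+2\delta). \tag{4.2}$$
Take the features of Theorem 1(b) for this $\delta$, and let $P=(1-\eta)I+(\eta/s)\mathbf 1\mathbf 1^T$. Then $D=I/s$, and $I+B^{-1}A\to\beta I$ as $\eta\downarrow0$. Fix $\eta$ so that the diagonal entries of $I+B^{-1}A$ are at least $\beta-\delta$.

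Put $m=\lceil n^{\kappa_1}\rceil$ and start the chain at $o$. It follows the trajectory giving (3.9) at time $m$ with probability at least $(\eta/s)^m$. By Lemma 10, for a sufficiently large integer $K_2$, the diagonal entries of $\widetilde N_j$ are at least $\beta-2\delta$ for all $j\ge K_2m$, outside an event of probability at most $\frac12(\eta/s)^m$. Both properties thus hold with probability at least $\frac12(\eta/s)^m$.

All entries of $\widetilde N_j$ and $\Psi_jv$ are nonnegative. So, entrywise, $\Psi_{j+1}v\ge(1-a(j))\Psi_jv$ for every $j$. On the above event the factor improves to $1-(1-\beta+2\delta)a(j)$ for $j\ge K_2m$. Hence
$$\|\Psi_nv\|\ge K^{-1}m^{(M-1)/2-\delta}(m/n)^{c(1-\beta+2\delta)},$$
which tends to infinity by (4.2). By (3.6), $\mathcal P_n(\epsilon)\ge\frac14(\eta/s)^m\ge\exp(-n^{\kappa'})$ for large $n$. ∎

## 5. Conclusions

The worst-case size of an LSPE(λ) iterate is governed by the smallest stepsize used. With a small stepsize, the relative weights of rarely visited states can change faster than the iterate relaxes, and the algorithm behaves like an unstable switched system. The resulting excursions do not affect almost sure convergence, but they can rule out exponential concentration for stepsizes of order below $(\log n)/n$.

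Our exponents are sharp over the class of all problems with $M$ features. We have not identified the growth exponent of an individual feature matrix. Theorem 2(b) also leaves out the case $M=2$ with no zero feature vector. Finally, our constants depend on the number of states and on the constant in Theorem 11, and we have not tried to optimize them.

## Appendix A. Some Preliminaries

**Theorem 11** (Stewart [13], Todd [15]). *If $U$ has full column rank, then $\|(U^T\Omega U)^{-1}U^T\Omega\|$ is bounded uniformly over all positive definite diagonal matrices $\Omega$.*

Apply this with $U$ formed by stacking $\Phi$ on $I$. Let $\Omega$ list the visit counts up to time $n$, followed by $M$ copies of $\varrho$. Zero counts are allowed by continuity. Then $U^T\Omega U=G_n$. For real $y_0,\dots,y_n$ we have $\sum_t\varphi_ty_t=U^T\Omega\bar y$, where $\bar y$ lists the average of the $y_t$ at each visited state and is zero elsewhere. Hence, on every trajectory,
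$$\Big\|G_n^{-1}\sum_{t=0}^n\varphi_ty_t\Big\|\le K\max_t|y_t|. \tag{A.1}$$

We also use the maximal Azuma–Hoeffding inequality. A martingale $S_t$ with $S_0=0$ and increments bounded by $c$ satisfies $\mathbb P(\max_{t\le n}|S_t|\ge x)\le2e^{-x^2/(2nc^2)}$.

**Lemma 12.**

*(a) If $0\prec W'\preceq W$, then $\operatorname{adj}W'\preceq\operatorname{adj}W$.*

*(b) For a bounded family of matrices $N$ with spectral radii at most $\theta<1$, there is $K$ with $\|N^j\|\le K((1+\theta)/2)^j$ for all $N$ and $j$.*

*(c) Let $\Xi v=\mu v$ with $v\ne0$, where $\mu$ is a simple real eigenvalue whose modulus exceeds one and exceeds the moduli of all other eigenvalues. There are $\rho>1$ and $K$ such that $\|\Xi_l\cdots\Xi_1v\|\ge\rho^l/K$ for all $l$, provided all $\Xi_i$ lie in a sufficiently small neighborhood of $\Xi$.*

*Proof.* (a) Let $x$ be a unit vector, and let the columns of $U$ be an orthonormal basis of $x^\perp$. Then $x^T(\operatorname{adj}W)x=\det(U^TWU)$, which is monotone in $W$.

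(b) By compactness, the resolvents are uniformly bounded on the circle of radius $(1+\theta)/2$. Apply Cauchy's formula.

(c) Write $x=tv+y$ with $y$ in the complementary invariant subspace. Give that subspace a norm in which $\Xi$ has norm at most some $\rho\in(1,|\mu|)$. Suppose $|y|\le|t|$ and $\|\Xi_i-\Xi\|\le\xi$. Then $\Xi_ix=t'v+y'$ satisfies $|t'|\ge(|\mu|-K\xi)|t|$ and $|y'|\le(\rho+K\xi)|t|$. For small $\xi$ this gives $|y'|\le|t'|$ and $|t'|\ge\rho|t|$. Now use induction. ∎

## Appendix B. Technical Proofs

**Proof of Lemma 4.** (a) We have $\sum_{m\le n}z_my_m=\sum_{t\le n}\varphi_t\sum_{m=t}^n\nu^{m-t}y_m$. So (A.1) bounds $B_n^{-1}b_n$ and each column of $B_n^{-1}A_n$ and of $G_n^{-1}C_n$. The remaining terms are bounded because $\|G_n^{-1}\|\le1/\varrho$ and $\|z_n\|\le K$.

(b) We can write
$$C_n=(\alpha-\nu)\sum_{j\ge1}\nu^{j-1}\sum_{t=0}^{n-j}\varphi_t\varphi_{t+j}^T. \tag{B.1}$$
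The Cauchy–Schwarz inequality gives $|x^TC_ny|\le\beta\|x\|_{\Gamma_n}\|y\|_{\Gamma_n}$. A second application gives
$$|x^T(\varrho\Pi_n+C_n)y|\le\|x\|_{\varrho\Pi_n+\beta\Gamma_n}\|y\|_{\varrho\Pi_n+\beta\Gamma_n}.$$
Let $\sigma$ be the least positive eigenvalue among the finitely many matrices $\sum_{i\in S'}\varphi(i)\varphi(i)^T$, $S'\subseteq S$. Then $\Gamma_n\succeq\sigma\Pi_n$, and hence
$$\varrho\Pi_n+\beta\Gamma_n\preceq\frac{\varrho+\beta\sigma}{\varrho+\sigma}\,G_n.$$
This proves the first form of (b). Both forms say that $\|G_n^{1/2}N_nG_n^{-1/2}\|\le\theta$.

(c) Parts (a) and (b) and Lemma 12(b) give $I\preceq J_n\preceq KI$. Then $N_nJ_nN_n^T=J_n-I\preceq(1-1/K)J_n$. Increase $\theta$ if necessary. ∎

**Proof of Lemma 5.** (a) For $t\le n$ we have $G_n\succeq w_t\varphi_t\varphi_t^T$, so $\|G_n^{-1/2}\varphi_t\|\le w_t^{-1/2}$. Thus $\|G_n^{-1/2}z_n\|\le\ell_n$, which gives the claim.

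(b) Put $\Delta=N_{n+1}-N_n$. Then
$$G_{n+1}\Delta=\varrho(\Pi_{n+1}-\Pi_n)+(\alpha-\nu)z_n\varphi_{n+1}^T-\varphi_{n+1}\varphi_{n+1}^TN_n.$$
The first term vanishes unless $w_{n+1}=1$, in which case $\ell_n\ge1$. Multiplying by $G_{n+1}^{-1/2}$ and arguing as in (a), we get $\|G_{n+1}^{1/2}\Delta\|\le K\ell_n$.

Subtracting the two Lyapunov equations gives
$$J_{n+1}-J_n=N_{n+1}(J_{n+1}-J_n)N_{n+1}^T+\Delta J_nN_{n+1}^T+N_nJ_n\Delta^T.$$
Iterate this identity and put $y_j=(N_{n+1}^T)^jx$. Then
$$|x^T(J_{n+1}-J_n)x|\le K\sum_{j\ge0}\|\Delta^Ty_j\|\,\|y_j\|.$$
By Lemma 4(c), $\|y_j\|\le K\|x\|$. By Lemma 4(b),
$$\|\Delta^Ty_j\|\le K\ell_n\|y_j\|_{G_{n+1}^{-1}}\le K\ell_n\theta^j\|x\|_{G_{n+1}^{-1}}\le K\ell_n\theta^j\|x\|_{G_n^{-1}}.$$
Summing over $j$ proves (b).

(c) Write $\ell_m=\sum_tc_{mt}w_t^{-1/2}$. The coefficients are nonnegative, and their row and column sums are at most $\bar c=1+1/(1-\nu)$. Each positive integer occurs at most $s$ times among the $w_t$. Hence
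$$\sum_m(\ell_m-\eta)^+\le\bar c\sum_t\big(w_t^{-1/2}-\eta/\bar c\big)^+\le\bar c\,s\sum_{1\le w\le\bar c^2/\eta^2}w^{-1/2}\le\frac{2\bar c^2s}{\eta}.\qquad\blacksquare$$

**Proof of Lemma 6.** For $m\le n$ put $t_m=\sum_{j=m}^{n-1}a(j)$. By regularity,
$$t_m\ge a(0)\log\frac{n+1}{m+1}\ge a(0)\log\frac{a(m)}{a(n)}.$$
Since $L\ge e^{\tau/a(0)}$, it follows that
$$a(m)\le a(n)L^{t_m/\tau}\le\zeta L^{t_m/\tau-q-1}. \tag{B.2}$$
Taking $m=0$ and using $\zeta\le a(0)$, we get $t_0\ge(q+1)\tau$.

Let $n_p$ be the least $m$ with $t_m\le(q-p)\tau$. Then $n_p\ge1$ and $n_q=n$. Since stepsizes are at most $1\le\tau$, we have $t_{n_p-1}\le(q-p+1)\tau$. So (B.2) gives $a(n_p-1)\le\zeta$, and therefore
$$(q-p)\tau-\zeta<t_{n_p}\le(q-p)\tau.$$
This proves the estimate on the sum over $I_p$, and shows that $I_p$ is nonempty. For $m\in I_p$ we have $t_m\le(q-p+1)\tau$, so (B.2) gives $a(m)\le\zeta L^{-p}$. ∎

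**Proof of Lemma 7.** Consider any ordered basis of feature vectors. A suitable state $o$ exists: take $i_3$ if $M\ge3$, and a state with zero feature vector if $M=2$. Plot each state $i$ at the point $(d_1^T\varphi(i),d_2^T\varphi(i))$. The plot contains $(0,0)$, $(1,0)$ and $(0,1)$.

Suppose that two plotted points are joined by a line whose slope is not in $\{0,\infty,1,-1\}$. Take the difference of their feature vectors together with $\varphi(i_1)-\varphi(i_2)$. In one of the two possible orders, these vectors serve as $g_1,g_2$. It remains to show that if this happens for no ordered basis, then $\Phi$ is a signed aggregation.

Under that assumption, let $(x,y)$ be a plotted point with $xy\ne0$. The line to $(0,0)$ forces $|x|=|y|$. The line to $(1,0)$ then forces $x=1$ or $|x-1|=|x|$, so $x>0$. By symmetry, $y>0$.

Let $f$ be a feature vector plotted at this point, and replace $\varphi(i_2)$ by $f$ in the basis. In the new basis, the first two coordinates of $\varphi(i_2)$ are $(-x/y,1/y)$. They are nonzero and not both positive, which contradicts what was just shown.

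Since the ordering is arbitrary, every feature vector has at most one nonzero coordinate. Finally, the line from a plotted point $(x,0)$ to $(0,1)$ forces $x\in\{0,1,-1\}$. So $\Phi$ is a signed aggregation. ∎

**Proof of Lemma 8.** Write $B_m^{-1}A_m=-(1-\beta)I+G_m^{-1}Z_m$, where
$$Z_m=(1-\beta)\varrho I+\sum_{t=0}^m\Big(z_t(\alpha\varphi_{t+1}-\varphi_t)^T+(1-\beta)\varphi_t\varphi_t^T\Big).$$
Consider a stretch of time on which the features alternate between $y+g/2$ and $y-g/2$. Constant stretches are the case $g=0$. Up to an error that decays geometrically along the stretch,
$$z_t=\frac{y}{1-\nu}\pm\frac{g}{2(1+\nu)}.$$
Substitute these values and use $1-\beta=(1-\alpha)/(1-\nu)$. Two consecutive summands of $Z_m$ then add up to
$$-\frac12\Big(\frac{1+\alpha}{1+\nu}-\frac{1-\alpha}{1-\nu}\Big)gg^T=-\omega gg^T.$$
So a stretch of $l$ pairs contributes $-\omega l\,gg^T+O(1)$. In particular, a constant stretch contributes $O(1)$, however long it is.

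Put $\bar w=L^{p-1/2}$. Up to time $m\in I_p'$ there are at most $(M+1)p+1$ stretches, and $p\le L^{p-1}$. The words before the $p$th have total length $O(L^{p-1})$. Hence
$$Z_m/\bar w=-\omega g_jg_j^T+O(L^{-1/2}). \tag{B.3}$$
Similarly,
$$G_m/\bar w=\varphi(u_j)\varphi(u_j)^T+\varphi(u_j')\varphi(u_j')^T+U+O(L^{-1/2}),$$
where
$$U=L^{1/2}\sum_{l\ne j}\varphi(i_l)\varphi(i_l)^T+c_m\varphi(o)\varphi(o)^T,$$
and $c_m\ge0$ accounts for the resting times. Whatever the value of $c_m$, we have $Ud_j=0$, and $U\succeq K^{-1}L^{1/2}I$ on $d_j^\perp$.

Write $G_m/\bar w$ in blocks according to $\mathbb Rd_j\oplus d_j^\perp$. The scalar block is $\sigma_j/\|d_j\|^2+O(L^{-1/2})$. The off-diagonal blocks are bounded, and the remaining block has inverse $O(L^{-1/2})$. Block inversion gives
$$\bar wG_m^{-1}=d_jd_j^T/\sigma_j+O(L^{-1/2}).$$
Multiplying this by (B.3) proves the lemma. ∎

**Proof of Lemma 9.** Let $Y$ be as in the definition of a signed aggregation. Write $\bar\varphi_n=Y^{-1}\varphi_n$ and $\bar z_n=Y^{-1}z_n$. Write $\bar G_n=Y^{-1}G_nY^{-T}$, and define $\bar C_n$ and $\bar\Pi_n$ in the same way. Each $\bar\varphi_n$ is $0$ or $\pm e_j$. Let $c_n(j)$ count the $m\le n$ with $\bar\varphi_m=\pm e_j$. Then
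$$\bar G_n=\varrho(Y^TY)^{-1}+\operatorname{diag}(c_n(1),\dots,c_n(M)).$$
The matrices $\widehat N_n=Y^T(N_n+E_n)Y^{-T}$ are uniformly bounded and satisfy
$$\bar G_n\widehat N_n=\varrho\bar\Pi_n+\bar C_n+\alpha\bar z_n\bar\varphi_{n+1}^T. \tag{B.4}$$
By (B.1), both row $j$ and column $j$ of $\bar C_n$ have absolute sum at most $\beta c_n(j)$.

Let $L$ be a large integer, chosen at the end. Until then, no constant $K$ depends on it. Call $n$ exceptional if $\bar\varphi_{n+1}=\pm e_j$ for some $j$ with $c_n(j)\le L^{M+1}$. There are at most $M(L^{M+1}+1)$ such times.

Fix a maximal interval of nonexceptional times. On it, the counts not exceeding $L^{M+1}$ do not change. So one of the $M+1$ ranges $(L^l,L^{l+1}]$, $0\le l\le M$, contains no count throughout the interval. Put the coordinates with count at most $L^l$ in block 1 and the others in block 2. Either block may be empty.

For $j$ in block 2, (B.4) shows that $c_n(j)$ times row $j$ of $\widehat N_n$ equals row $j$ of $\bar C_n$ plus $O(1)$. The bounds on the rows and columns of $\bar C_n$ then give
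$$\|\widehat N_n^{22}\|_\infty\le\beta+K/L,\qquad\|\widehat N_n^{21}\|\le K/L.$$
The vector $\bar\varphi_{n+1}$ has no component in block 1, and both $\bar G_n^{12}$ and $(\bar G_n^{11})^{-1}$ are bounded. So the $(1,1)$ block of (B.4) yields
$$\widehat N_n^{11}=N^\circ+O(1/L),\qquad N^\circ=(\bar G_n^{11})^{-1}(\varrho\bar\Pi_n+\bar C_n)^{11}.$$
The matrix $N^\circ$ is constant on the interval and has norm at most $K$. Restricting the bilinear inequality in Lemma 4(b) to block 1 shows that its spectral radius is at most $\theta$.

By Lemma 12(b), the norm $|y|_\circ=\sum_{i\ge0}\|(N^\circ)^iy\|$ satisfies $\|y\|\le|y|_\circ\le K\|y\|$. Also $|N^\circ y|_\circ=|y|_\circ-\|y\|\le(1-1/K)|y|_\circ$. For $K_3\ge1$ put $|y|_*=|y^1|_\circ+K_3\|y^2\|_\infty$. Then
$$|\widehat N_ny|_*\le\Big(1-\frac1K+\frac{KK_3}{L}\Big)|y^1|_\circ+\Big(\beta+\frac K{K_3}+\frac KL\Big)K_3\|y^2\|_\infty.$$
Choose first $K_3$ and then $L$ so that both brackets are less than one. The norm $|x|=|Y^Tx|_*$ has the required properties. ∎

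**Proof of Lemma 10.** For $\psi:S\times S\to\mathbb R$, put $\bar\psi(i)=\mathbb E[\psi(X_0,X_1)\mid X_0=i]$ and $V=(I-\nu P)^{-1}\bar\psi$. Then
$$\psi(X_t,X_{t+1})=V(X_t)-\nu V(X_{t+1})+\varepsilon_{t+1},$$
where the $\varepsilon_{t+1}$ are bounded martingale differences. Summation by parts gives
$$\sum_{t=0}^nz_t\psi(X_t,X_{t+1})=\sum_{t=0}^n\varphi_tV(X_t)-\nu z_nV(X_{n+1})+\sum_{t=0}^nz_t\varepsilon_{t+1}.$$
By the Poisson equation for a finite irreducible chain, any sum $\sum_{t\le n}f(X_t)$ equals $n+1$ times its stationary mean, plus a martingale with bounded increments, plus a bounded term. Consequently, each entry of $(n+1)(A_n-A)$, $(n+1)(b_n-b)$ and $(n+1)(B_n-B)$ has the form $S_{n+1}+O(1)$, for a martingale $S$ with bounded increments.

We may assume that $m\delta^2$, and hence $m\delta$, exceeds a large constant, since otherwise the claim is vacuous. Fix a constant $K_4$. Apply the maximal Azuma–Hoeffding inequality on each block $2^jm\le n<2^{j+1}m$, with threshold $\delta m2^{3j/4}/(2K_4)$. Outside an event of probability at most
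$$K\sum_{j\ge0}\exp(-m\delta^22^{j/2}/K)\le Ke^{-m\delta^2/K},$$
every entry of $A_n-A$, $b_n-b$ and $B_n-B$ is at most $\delta(m/n)^{1/4}/K_4$ in absolute value, for all $n\ge m$.

The map $(A',B',b')\mapsto\big(B'^{-1}A',\ B'^{-1}(A'r^*+b')\big)$ is Lipschitz near $(A,B,b)$, where it takes the value $(B^{-1}A,0)$. Taking $K_4$ large proves the lemma. ∎
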